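\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OF}{\mathit{OF}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\qedsymbol}{\emph{Q.E.D.}}

\newtheorem{theorem}{Theorem}
\newtheorem{assertion}[theorem]{Assertion}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{program}{Program}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\textbf{\large Exact LTS estimate for $b$-bit data\\[1mm]
in expected time $n^{p+1/2+\eps}\,b^{O(1)}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
We give a randomized algorithm which computes the exact Least Trimmed Squares (LTS) estimate from $n$ observations with $p$ explanatory variables. For fixed $p$ and $\eps>0$ and for $b$-bit integer data, its expected running time is $n^{p+1/2+\eps}b^{O(1)}$. It needs neither an intercept nor general position. The analysis rests on a bound of the same form for the number of quadratic pieces of the objective function. In geometric terms, we prove that $n$ points of $\R^d$ with $b$-bit integer coordinates have at most $n^{d-1/2+\eps}b^{O(1)}$ $k$-sets. For $d\geq4$ and $b=n^{o(1)}$ this improves the best published bound $O(n^{d-1/d})$, which holds for arbitrary real points.

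\section{Introduction}

Suppose that responses $Y=(y_1,\ldots,y_n)^T$ are to be explained linearly by the rows $x_1^T,\ldots,x_n^T$ of a design matrix $X\in\R^{n,p}$. A vector of coefficients $\beta\in\R^p$ leaves the residuals $r_i(\beta)=y_i-x_i^T\beta$. Ordinary least squares (OLS) minimizes the sum of all their squares, so a single bad observation can move the fit arbitrarily far. The \emph{Least Trimmed Squares} method of Rousseeuw~\cite{Rousseeuw} counts only the $h$ observations that fit best. Its objective function (LTS-OF) is
\begin{equation*}
    \OF(\beta)=\sum_{i=1}^h r^2_{(i)}(\beta),
\end{equation*}
where $r^2_{(1)}(\beta)\leq\cdots\leq r^2_{(n)}(\beta)$ are the ordered squared residuals. This function is piecewise quadratic and in general not convex. The cost of minimizing it by inspecting its pieces depends on how many pieces there are. We denote their number by $m$.

\subsection{Algorithms}

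The methods in common use, such as those of~\cite{Hawkins,RvD}, are local searches with no guarantee of optimality. Exact methods include branch and bound~\cite{Agullo} and a sweep for simple regression~\cite{Hossjer}; a penalized variant of the problem is solved exactly in~\cite{MGM}. For models with an intercept, Mount et al.~\cite{Mount} obtain the running time $O(n^{p+1})$.

Our starting point is the Borders Scanning Algorithm (BSA) of Klouda~\cite{Klouda}, which does not require an intercept. It generates $2^p\binom{n}{p+1}$ candidate points, keeps those lying on a border between pieces, and fits OLS to the adjacent subsets. The number of candidates is also the bound on $m$ given in~\cite{Klouda}. That paper estimates, by treating all ranks of a residual as equally likely, that only a fraction of about $p/n$ of the candidates lie on a border. How much of this saving is present in every data set, and can an algorithm avoid generating the other candidates?

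As we shall see, the first question is an instance of the $k$-set problem in dimension $d=p+1$. The known results give $m=O(n^{4/3})$ for $p=1$~\cite{Dey} and $m=O(n^{5/2})$ for $p=2$~\cite{SST}, and both exponents have recently been lowered slightly~\cite{OpenAI,Three}. For general $p$ the bounds come from point selection theorems~\cite{BFL,ABFK,Rubin}. The best of them gives $m=O(n^{p+1-1/(p+1)})$ and uses the sharp selection exponent~\cite{Sharp}. For the special class of dense point sets the bound $O(n^{d-2/d})$ is known~\cite{EVW}. In both cases the saving in the exponent tends to zero as the dimension grows.

We prove that, up to a factor polynomial in the precision of the design, the saving is at least $1/2-\eps$ for every $p$ (Corollary~\ref{cor:m}). We then solve the following problem in expected time $n^{p+1/2+\eps}b^{O(1)}$ (Theorem~\ref{thm:alg}).

\begin{problem}\label{prob}
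Let $n>p\geq1$, $p\leq h\leq n$ and $b\geq1$. Let the entries of $X$ and $Y$ be integers of absolute value at most $2^b$. Find a global minimizer of $\OF$ on $\R^p$.
\end{problem}

These exponents are new for $p\geq3$. Throughout, $p$ and $\eps$ are fixed. The letter $C$ and the $O$-notation stand for constants which depend only on them and may change from line to line.

Section~2 identifies the pieces with cells of a hyperplane arrangement. Section~3 counts these cells, beginning with the familiar case $p=1$. Section~4 turns the count into an algorithm.

\section{Objective function}

\subsection{Discrete reformulation of LTS-OF}

For $S\subseteq\{1,\ldots,n\}$ put $J(S)=\min_\beta\sum_{i\in S}r_i^2(\beta)$. If $\#S\geq h$, then $\OF(\beta)\leq\sum_{i\in S}r_i^2(\beta)$, and for each $\beta$ some such $S$ gives equality. Hence
\begin{equation}\label{eq:discrete}
    \min_{\beta}\OF(\beta)=\min_{\#S\geq h}J(S),
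\end{equation}
and every OLS fit of a minimizing set $S$ is an LTS estimate.

\subsection{Domain of LTS-OF}

For $h<n$ we follow~\cite{Klouda} and consider the open set
\begin{equation*}
    \Uset=\{\beta\in\R^p\mid r^2_{(h)}(\beta)<r^2_{(h+1)}(\beta)\}.
\end{equation*}
Its connected components are the $m$ \emph{pieces}. They are easier to count after adding one coordinate.

\begin{definition}
An \emph{arrangement} $A$ is a family of $N$ affine functions $f_j(\xi)=v_j^T\xi-a_j$ on $\R^d$, $d=p+1$, whose \emph{normals} $v_j$ all have first coordinate~$1$.
\begin{enumerate}
\item The \emph{level} of a point $\xi$ is the number of indices $j$ with $f_j(\xi)<0$.
\item The \emph{cells} are the components of the set on which no $f_j$ vanishes.
\item $A$ is \emph{simple} if functions with a common zero always have linearly independent normals. A \emph{vertex} of a simple arrangement is a set $\sigma$ of $d$ indices with independent normals. We identify it with the common zero of its functions.
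\item The \emph{spread} of $A$ is the least $L\geq1$ such that every nonzero minor of the matrix with rows $v_j^T$ has absolute value in $[2^{-L},2^L]$.
\end{enumerate}
\end{definition}

We also speak of $f_j$ as the hyperplane on which it vanishes. A subfamily of a simple arrangement is simple, and its spread is no larger. If the normals have integer entries of absolute value at most $2^b$, the spread is $O(b)$ whatever the numbers $a_j$ are.

Put $k=n-h$, $(u_i,a_i)=(x_i,y_i)$ and $(u_{n+i},a_{n+i})=(-x_i,-y_i)$. The $2n$ functions $\varrho_j(\beta)=a_j-u_j^T\beta$ are the residuals taken with both signs. The \emph{arrangement of the data} consists of the functions
\begin{equation}\label{eq:data}
    f_j(t,\beta)=t-\varrho_j(\beta),\qquad j=1,\ldots,2n.
\end{equation}
Its spread depends only on $X$, and we call it the spread of the design.

\begin{assertion}\label{ass:cells}
If $h<n$, then $m$ equals the number of cells of level $k$ in the arrangement of the data.
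\end{assertion}

\begin{proof}
The $n$ largest of the numbers $\varrho_j(\beta)$ are the absolute residuals, and $k+1\leq n$. So $\beta\in\Uset$ exactly when the $k$-th largest of these numbers exceeds the next one. Thus $\Uset$ is the disjoint union of the open convex sets
\begin{equation*}
    U_T=\{\beta\mid \min_{j\in T}\varrho_j(\beta)>\max_{j\notin T}\varrho_j(\beta)\},\qquad \#T=k.
\end{equation*}
The set $U_T$ is nonempty if, and only if, there is a cell on which precisely the functions $f_j$, $j\in T$, are negative.
\end{proof}

For a $k$-element set $T\subseteq\{1,\ldots,2n\}$ let $S(T)=\{i\leq n\mid i\notin T,\ n+i\notin T\}$. Clearly $\#S(T)\geq h$. The next assertion allows ties.

\begin{assertion}\label{ass:top}
If $\#T=k$ and $\varrho_j(\beta)\geq\varrho_l(\beta)$ for all $j\in T$ and $l\notin T$, then $\sum_{i\in S(T)}r_i^2(\beta)=\OF(\beta)$.
\end{assertion}

\begin{proof}
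This is trivial for $k=0$. Otherwise let $\tau\geq0$ be the $k$-th largest of the $\varrho_j(\beta)$. We have $|r_i(\beta)|\leq\tau$ on $S(T)$ and $|r_i(\beta)|\geq\tau$ outside it. If $\tau>0$, then $T$ never contains both $i$ and $n+i$, so $\#S(T)=h$ and the claim follows. If $\tau=0$, both sides vanish.
\end{proof}

\begin{example}\label{ex}
Let $n=2pw$ and $h=pw$. For each coordinate vector of $\R^p$ take $2w$ observations with this vector as $x_i$ and with the responses $1,\ldots,2w$. In each of the $p$ groups choose $w$ consecutive responses, and let the corresponding coordinate of $\beta$ be their mean. The chosen observations have absolute residuals at most $(w-1)/2$ and the others at least $(w+1)/2$. Hence $m\geq(w+1)^p$, and no bound on $m$ can have an exponent below $p$.
\end{example}

\section{Number of pieces}

A \emph{band} is a finite set $I$ of consecutive integers. We are going to count the vertices whose level lies in a band, sorting them as follows.

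\begin{definition}
Let $A$ be simple. A vector $z\in\R^d$ is \emph{regular} if, for every vertex $\sigma$, all coefficients in $z=\sum_{i\in\sigma}\lambda_iv_i$ are nonzero. The number of negative coefficients is the \emph{index} of $\sigma$ at $z$. For $K\subseteq\R^d$ we denote by $V_j(K,I,z)$ the number of vertices in $K$ with level in $I$ and with index at most $j$ at $z$.
\end{definition}

Regular vectors form an open dense set on which all indices are locally constant. Counting the vertices of a level by their index goes back to Mulmuley~\cite{Mulmuley}; see also Welzl~\cite{Welzl}.

\subsection{One-dimensional case}

For $p=1$ we have $v_j=(1,u_j)^T$. A vertex $\{i,j\}$ has index $0$ at $z=(1,c)^T$ exactly when $c$ lies between $u_i$ and $u_j$. The argument of Lov\'asz~\cite{Lovasz} has two parts. First, for any $c$ at most $N$ vertices of one level have index $0$. Second, given $V$ vertices, one can choose $c$ so that $\Omega(V^2/N^2)$ of them have index $0$. Together these give $V=O(N^{3/2})$.

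The first part holds in every dimension~\cite{BFL}. The second becomes the point selection problem, whose exponent grows with $d$. We shall only ask for a vector which lowers many indices \emph{by one}. This keeps the exponent $2$ in every dimension. Repeating the step $d$ times would square the loss each time, but a subdivision of the space will allow us to pay for just one step.

\subsection{Multidimensional case}

In this subsection $A$ is simple and has spread at most $L$. The set $K\subseteq\R^d$ is convex and is met by at most $M$ hyperplanes of $A$. The first lemma is a local form of the invariance behind~\cite{Lovasz,Mulmuley,Welzl}.

\begin{lemma}\label{lem:invariance}
For regular vectors $z,z'$, any band $I$ and any $j$,
\begin{equation*}
    |V_j(K,I,z)-V_j(K,I,z')|\leq\#I\cdot M^{d-1}.
\end{equation*}
\end{lemma}

\begin{proof}
It suffices to treat a single level $l$. Call $F$ a \emph{ridge} if it arises by deleting one index from a vertex lying in $K$. There are at most $M^{d-1}$ ridges. The functions of a ridge $F$ vanish on a line. Let $\omega_F$ be its direction, so that $\omega_F^\perp$ is spanned by the normals $v_i$, $i\in F$.

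Walk along this line in the direction $\omega_F$. Since $A$ is simple, the other functions change sign one at a time. At a vertex $F\cup\{u\}$ the level falls by one if $v_u^T\omega_F>0$ and rises by one if $v_u^T\omega_F<0$. The level of the vertex itself is the smaller of the two adjacent values. The vertices of level $l$ are therefore the steps between $l$ and $l+1$, and such steps alternate in direction. The line meets $K$ in an interval. So among the vertices $F\cup\{u\}$ of level $l$ in $K$, the numbers with $v_u^T\omega_F>0$ and with $v_u^T\omega_F<0$ differ by at most one.

Now move a vector along the segment from $z$ to $z'$. The index of a vertex in $K$ changes only on one of the walls $\omega_F^\perp$, and each wall is crossed at most once. After a small change of $z$ and $z'$, no point of the segment lies on two distinct walls. Several ridges may have the same wall, but the $d$ ridges of one vertex have distinct walls.

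Let $z_0=\sum_{i\in F}\lambda_iv_i$ be the point at which the wall of $F$ is crossed, and let $e$ be the number of negative $\lambda_i$. All $\lambda_i$ are nonzero. For $\tilde z$ near $z_0$ and any vertex $F\cup\{u\}$, the coefficients of $\tilde z$ on $F$ have the signs of the $\lambda_i$, and the coefficient of $v_u$ is $\tilde z^T\omega_F/v_u^T\omega_F$. Hence the vertices with one sign of $v_u^T\omega_F$ pass from index $e$ to $e+1$, and those with the other sign pass from $e+1$ to $e$. The contribution of $F$ to the change of $V_j$ is zero if $e\neq j$, and at most one in absolute value if $e=j$. We sum over the ridges.
\end{proof}

We now fix a vector which is regular for all simple arrangements of spread at most $L$:
\begin{equation*}
    \zeta=(1,B,\ldots,B^p)^T,\qquad B=2^{2L+2}.
\end{equation*}
The determinant of $\zeta$ and $p$ independent normals has the form $\sum_{i=0}^p\alpha_iB^i$, where the $\alpha_i$ are signed minors and not all of them vanish. The last nonzero term is at least twice the sum of the earlier ones in absolute value. So the determinant has absolute value in $[B^{-1},B^d]$, and so does the determinant of any $d$ independent normals. By Cramer's rule, $\zeta$ is regular.

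\begin{lemma}\label{lem:lower}
Let $\mathcal B$ be a set of vertices in $K$, all of index $j\geq1$ at $\zeta$. Then there is a regular vector $z$ at which at least
\begin{equation*}
    \frac{(\#\mathcal B)^2}{CL^{d+1}M^d}
\end{equation*}
members of $\mathcal B$ have index $j-1$.
\end{lemma}

\begin{proof}
In each $\sigma\in\mathcal B$ choose an index $u$ whose coefficient $\lambda_u$ in $\zeta=\sum_{i\in\sigma}\lambda_iv_i$ is negative, and put $F=\sigma\setminus\{u\}$. With $\mu=-1/\lambda_u>0$ and $c_i=\mu\lambda_i$ we have
\begin{equation}\label{eq:height}
    v_u+\mu\zeta=\sum_{i\in F}c_iv_i,
\end{equation}
and exactly $j-1$ of the $c_i$ are negative. Each of the $d$ numbers $\mu,|c_i|$ is a ratio of absolute values of two determinants estimated above. Therefore it lies in one of $O(L)$ intervals $(\rho,\frac32\rho]$, where $\rho$ is an integer power of $\frac32$.

The \emph{type} of $\sigma$ consists of the set $F$, the signs of the $c_i$, and these $d$ intervals. There are at most $CL^dM^{d-1}$ types. By the Cauchy--Schwarz inequality, at least $(\#\mathcal B)^2/(CL^dM^{d-1})$ ordered pairs $(\sigma,\sigma')$ have the same type, the case $\sigma=\sigma'$ included.

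Take such a pair and mark the quantities belonging to $\sigma'=F\cup\{u'\}$ by a prime. Let $(\rho,\frac32\rho]$ be the interval containing $\mu$ and $\mu'$, and put $\tau=(\mu'-\rho)/\mu$. Equation~\eqref{eq:height} for $\sigma'$ and $\sigma$ gives
\begin{equation*}
    v_{u'}+\rho\zeta=\sum_{i\in F}c_i'v_i-\tau\mu\zeta
    =\tau v_u+\sum_{i\in F}(c_i'-\tau c_i)v_i.
\end{equation*}
Here $0<\tau<\frac12$ and $c_i'/c_i>\frac23$. So the coefficient of $v_u$ is positive, and the coefficient of $v_i$ is nonzero and has the sign of $c_i$. Thus $\sigma$ has index $j-1$ at all regular vectors near $v_{u'}+\rho\zeta$.

The pair $(u',\rho)$ takes at most $CLM$ values, and $\sigma'$ is determined by $\sigma$ and $u'$. Hence one value of $(u',\rho)$ serves the stated number of distinct vertices $\sigma$. We take a regular $z$ close enough to $v_{u'}+\rho\zeta$.
\end{proof}

From now on we write $V_j(K,I)$ for $V_j(K,I,\zeta)$.

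\begin{assertion}\label{ass:local}
We have $V_0(K,I)\leq\#I\cdot M^{d-1}$, and for $1\leq j\leq d$
\begin{equation}\label{eq:local}
    V_j(K,I)^2\leq CL^{d+1}M^d\left(V_{j-1}(K,I)+\#I\cdot M^{d-1}\right).
\end{equation}
\end{assertion}

\begin{proof}
All normals have first coordinate $1$, so the coefficients of $-\zeta$ at any vertex sum to $-1$. Thus $V_0(K,I,-\zeta)=0$, and the first claim follows from Lemma~\ref{lem:invariance}.

Let $\mathcal B$ be the set of vertices in $K$ with level in $I$ and index exactly $j$ at $\zeta$. For the vector $z$ of Lemma~\ref{lem:lower},
\begin{equation*}
    \frac{(\#\mathcal B)^2}{CL^{d+1}M^d}\leq V_{j-1}(K,I,z)\leq V_{j-1}(K,I)+\#I\cdot M^{d-1}.
\end{equation*}
It remains to use $V_j^2\leq2(\#\mathcal B)^2+2V_{j-1}^2$ and $V_{j-1}\leq M^d$.
\end{proof}

\subsection{Subdivision of a band}

We shall compare bands of different widths, an idea used for levels in the plane by Chan~\cite{Chan}. The following quantity measures how far a band can exceed its proportional share of vertices.

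\begin{definition}
For real $q\geq1$ and $0\leq j\leq d$, let $g_j(q)$ be the least number $g\geq1$ such that
\begin{equation*}
    V_j(\R^d,I)\leq g\,\frac{N^d}{q}
\end{equation*}
for every $N$, every simple arrangement of $N$ functions with spread at most $L$, and every band with $\#I\leq N/q$.
\end{definition}

The dependence on $L$ is left out of the notation. By Assertion~\ref{ass:local} and the trivial bound $N^d$ on the number of vertices,
\begin{equation}\label{eq:chain}
    1=g_0(q)\leq g_1(q)\leq\cdots\leq g_d(q)\leq q.
\end{equation}
Note that $g_d$ counts all vertices of a band.

We need two standard tools~\cite{HW,Clarkson}; see also~\cite[Chapters 6 and 10]{Matousek}.
\begin{itemize}
\item \emph{Nets.} There is a constant $c_d$ with the following property. Let $0<\eta\leq\frac12$, and draw $\lceil c_d\eta^{-1}\log\eta^{-1}\rceil$ times, independently and uniformly, from $N$ hyperplanes of $\R^d$. With probability at least $\frac12$, any two points strictly separated by more than $\eta N$ of the hyperplanes are strictly separated by a drawn one.
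\item \emph{Bottom-vertex triangulation.} A complex of convex polytopes is triangulated by coning each face, in order of dimension, from its lexicographically least vertex. The result is a simplicial complex with no new vertices. A $d$-polytope receives at most as many $d$-simplices as it has flags, that is, chains of faces of dimensions $0,1,\ldots,d$.
\end{itemize}

\begin{program}\label{prog:sub}
Subdivision of a $d$-simplex $\Delta$ for a simple arrangement $A$ of $N$ functions and a number $s\in[1,N]$.
\begin{enumerate}
\item Put $\eta=1/((d+1)^2s)$ and draw $\nu=\lceil c_d\eta^{-1}\log\eta^{-1}\rceil$ hyperplanes of $A$ as above. They cut $\Delta$ into closed $d$-polytopes.
\item If two vertices of one polytope are strictly separated by more than $\eta N$ hyperplanes of $A$, go back to step~1.
\item Return the bottom-vertex triangulation of these polytopes.
\end{enumerate}
\end{program}

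By the net property, each round passes step~2 with probability at least $\frac12$. We say that a function \emph{crosses} a simplex if it takes both a positive and a negative value on it.

\begin{lemma}\label{lem:sub}
Let $A$ have spread at most $L$.
\begin{enumerate}
\item Every closed simplex returned by Program~\ref{prog:sub} is crossed by at most $N/s$ and met by at most $(d+1)^2N/s$ hyperplanes of $A$.
\item For a given band $I$ with $\#I\leq3N/s$, the expected number of returned $d$-simplices containing a point with level in $I$ is at most
\begin{equation*}
    Cs^{d-1}\log^d(2s)\,g_d(s).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
A hyperplane crossing a simplex strictly separates two of its vertices. There are at most $\binom{d+1}{2}\eta N\leq N/s$ such hyperplanes. A hyperplane which meets the simplex without crossing it contains one of its vertices. There are at most $d(d+1)$ of those, because $A$ is simple. As $N/s\geq1$, the first part follows.

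Suppose that a returned $d$-simplex contains a point with level in $I$, and let $P$ be the polytope containing the simplex. By the first part, the level varies by at most $(d+1)^2N/s$ on the simplex. By step~2, the levels of two vertices of $P$ differ by at most $\eta N+d$. So all vertices of $P$ have levels in a band $I'$ of size at most $CN/s$ which does not depend on the sample. We can cover $I'$ by $C$ bands of size $\lfloor N/s\rfloor$. Hence at most $Cg_d(s)N^d/s$ vertices of $A$ have level in $I'$.

For one round, let $Z$ be the number of vertices of the polytopes whose level is in $I'$. Only $O(\nu^{d-1})$ of them lie on the boundary of $\Delta$. Each of the others is a vertex of $A$ whose $d$ hyperplanes have all been drawn. For a given vertex of $A$ this has probability at most $(\nu/N)^d$. Therefore
\begin{equation*}
    \mathrm{E}\,Z\leq C\left(\nu^{d-1}+\nu^dg_d(s)/s\right)\leq Cs^{d-1}\log^d(2s)\,g_d(s).
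\end{equation*}
Conditioning on passing step~2 at most doubles this expectation. Each vertex lies on at most $d$ hyperplanes of $A$ and at most $d$ facets of $\Delta$, so it belongs to $O(1)$ flags. The simplices in question thus number at most $CZ$.
\end{proof}

\subsection{Main bound}

We apply inequality~\eqref{eq:local} in each simplex of a subdivision. The vector $\zeta$ is the same in all of them, so the local counts of vertices with smaller index add up to the global count.

\begin{assertion}\label{ass:rec}
For $1\leq j\leq d$ and $1\leq s\leq q$,
\begin{equation}\label{eq:rec}
    g_j(q)^2\leq CL^{d+1}\log^{2d}(2s)\;\frac qs\;g_d(s)\left(g_{j-1}(q)+g_d(s)\right).
\end{equation}
\end{assertion}

\begin{proof}
Take a simple arrangement of $N$ functions with spread at most $L$, and a nonempty band with $\#I\leq N/q$. In particular $s\leq N$. Let the simplex $\Delta$ contain all vertices of the arrangement. Fix an outcome of Program~\ref{prog:sub} for which the count in Lemma~\ref{lem:sub}(2) does not exceed its expectation.

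The relative interiors of the simplices of all dimensions partition $\Delta$. Let $K_1,\ldots,K_R$ be those which contain a vertex of $A$ with level in $I$. They are convex and disjoint, each is met by at most $M=(d+1)^2N/s$ hyperplanes, and
\begin{equation*}
    R\leq Cs^{d-1}G,\qquad\text{where } G=\log^d(2s)\,g_d(s).
\end{equation*}
The Cauchy--Schwarz inequality and~\eqref{eq:local} yield
\begin{align*}
    V_j(\R^d,I)^2&\leq R\sum_{i=1}^RV_j(K_i,I)^2\\
    &\leq CL^{d+1}RM^d\left(V_{j-1}(\R^d,I)+R\,\#I\cdot M^{d-1}\right)\\
    &\leq CL^{d+1}\,G\,\frac{N^d}{s}\left(g_{j-1}(q)+G\right)\frac{N^d}{q}.
\end{align*}
We multiply by $q^2/N^{2d}$. For $C$ large enough the right-hand side of~\eqref{eq:rec} is also at least~$1$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $d\geq2$ and $\eps>0$ there is a constant $C$ such that $g_d(q)\leq CL^Cq^{1/2+\eps}$ for all $q,L\geq1$. In particular, each level of a simple arrangement of $N$ functions on $\R^d$ with spread at most $L$ has at most $CL^CN^{d-1/2+\eps}$ vertices.
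\end{theorem}

\begin{proof}
Let $\gamma_j$ be the infimum of those $\alpha\geq0$ for which there is a constant $c$ with $g_j(q)\leq cL^cq^{\alpha}$ for all $q,L\geq1$. By~\eqref{eq:chain},
\begin{equation*}
    0=\gamma_0\leq\gamma_1\leq\cdots\leq\gamma_d\leq1.
\end{equation*}
We have to show that $\gamma=\gamma_d$ is at most $\frac12$, and we may assume $\gamma>0$. Let $j\geq1$ be the least index with $\gamma_j=\gamma$. Then $\gamma_{j-1}=\theta\gamma$ for some $\theta\in[0,1)$.

Put $s=q^\theta$. For every $\delta>0$, both $g_{j-1}(q)$ and $g_d(s)$ are at most $cL^cq^{\theta\gamma+\delta}$, with $c$ independent of $q$ and $L$. Inequality~\eqref{eq:rec} gives, with another such constant,
\begin{equation*}
    g_j(q)^2\leq c'L^{c'}q^{\,1-\theta+2\theta\gamma+3\delta}.
\end{equation*}
Since $\gamma_j=\gamma$ and $\delta$ is arbitrary, $2\gamma\leq1-\theta+2\theta\gamma$. This says that $2\gamma(1-\theta)\leq1-\theta$, and so $\gamma\leq\frac12$. The statement about one level is the case $q=N$.
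\end{proof}

Recall that a \emph{$k$-set} of a finite point set is a $k$-element subset which a hyperplane strictly separates from the remaining points.

\begin{corollary}\label{cor:m}
Let $p\geq1$ and $\eps>0$ be fixed and let $d=p+1$.
\begin{enumerate}
\item For a real design of spread $L$, arbitrary real responses and $p\leq h<n$,
\begin{equation*}
    m\leq CL^Cn^{p+1/2+\eps}.
\end{equation*}
If the entries of $X$ are integers of absolute value at most $2^b$, then $m\leq Cb^Cn^{p+1/2+\eps}$.
\item Let $N$ points of $\R^d$ have as their first $d-1$ coordinates integers of absolute value at most $2^b$. For every $k$ they have at most $Cb^CN^{d-1/2+\eps}$ $k$-sets.
\end{enumerate}
\end{corollary}

\begin{proof}
We show that an arrangement of spread $L$, simple or not, has at most $CL^CN^{d-1/2+\eps}$ cells of level $k$. Pick a point in each cell. Functions with dependent normals have a common zero only if their $a_j$ satisfy a nontrivial linear equation. So a small generic change of the $a_j$ makes the arrangement simple, keeps all signs at the chosen points, and does not affect the spread.

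If the normals do not span $\R^d$, there are only $O(N^{d-1})$ cells altogether. Otherwise the closure of every cell contains a vertex. For a cell of level $k$, this vertex has level between $k-d$ and $k$. Every vertex is adjacent to $2^d$ cells, so Theorem~\ref{thm:main} gives the bound.

The first part now follows from Assertion~\ref{ass:cells}. For the second, write the points as $(u_j,a_j)$ and put $f_j(t,\beta)=t+u_j^T\beta-a_j$. A separating hyperplane can be taken non-vertical. So every $k$-set is the set of negative functions on a cell of level $k$, or the set of positive functions on a cell of level $N-k$.
\end{proof}

\section{New exact algorithm}

\subsection{Description of algorithm}

The algorithm subdivides the space recursively and discards the simplices which are too far from level $k$. Random sampling is an established way to construct levels, see e.g.~\cite{ABMS}. Here Theorem~\ref{thm:main} controls how many simplices survive.

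We first remove degeneracies by a perturbation along the moment curve, in the manner of~\cite{EC}. For the data of Problem~\ref{prob} put
\begin{equation*}
    N=2n,\qquad H=p!\,(4^bn)^p,\qquad E=3dN^{d^2}H^2,
\end{equation*}
and replace each vector $(u_j,a_j)\in\R^d$ by $E\cdot(u_j,a_j)+(j,j^2,\ldots,j^d)$. We denote the resulting signed residuals by $\tilde\varrho_j$, and the resulting arrangement~\eqref{eq:data} by $\tilde A$. Its coefficients are integers with $O(b+\log n)$ bits, so its spread is $O(b+\log n)$.

\begin{lemma}\label{lem:pert}
The arrangement $\tilde A$ is simple. It has a cell of level $k$ meeting the cube $(-2E^2,2E^2)^d$ whose set $T^*$ of negative functions satisfies $J(S(T^*))=\min\OF$. Here $J$ and $\OF$ refer to the original data.
\end{lemma}

\begin{proof}
Consider the determinant of $d$ distinct normals of $\tilde A$, and the determinant of $d+1$ distinct normals each extended by its perturbed $a_j$. Modulo $E$, each of them is congruent to a nonzero Vandermonde determinant of absolute value at most $N^{d^2}<E$. Hence any $d$ normals are independent and no $d+1$ hyperplanes have a common point.

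Take a minimizing set in~\eqref{eq:discrete}, and let $\beta^*$ be a basic solution of its normal equations. Then $\beta^*$ minimizes $\OF$. By Cramer's rule its coordinates are fractions whose numerators and common denominator are at most $H$ in absolute value. So unequal values $E\varrho_j(\beta^*)$ differ by at least $E/H$, whereas
\begin{equation*}
    |\tilde\varrho_j(\beta^*)-E\varrho_j(\beta^*)|\leq dN^dH<\frac{E}{2H}.
\end{equation*}
It follows that $\varrho_j(\beta^*)>\varrho_l(\beta^*)$ implies $\tilde\varrho_j(\beta)>\tilde\varrho_l(\beta)$ for all $\beta$ near $\beta^*$.

The functions $\tilde\varrho_j$ are pairwise distinct, so we can choose such a $\beta$ at which their values are distinct. Let $T^*$ index the $k$ largest values, and let $t$ be slightly greater than the $(k+1)$-th largest. The point $(t,\beta)$ lies in a cell with negative set $T^*$. It lies in the cube because $|\tilde\varrho_j(\beta^*)|\leq E^2$ for all $j$. Finally, $T^*$ satisfies the hypothesis of Assertion~\ref{ass:top} at $\beta^*$. Thus $J(S(T^*))\leq\OF(\beta^*)$, and equality holds by~\eqref{eq:discrete}.
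\end{proof}

\begin{program}\label{prog:main}
Exact LTS estimate. Fix an integer $D\geq2$ and put $s=\lceil N^{1/D}\rceil$. Let $\Delta_0$ be a simplex containing the cube of Lemma~\ref{lem:pert}, with integer vertices of size $O(E^2)$. Call $\mathrm{Scan}(\Delta_0,\tilde A,\emptyset)$ and return the best fit found. The procedure $\mathrm{Scan}(\Delta,A,T)$ works as follows.
\begin{enumerate}
\item If $\#A\leq s$, list all cells of $A$. For each of them let $T'$ be the union of $T$ and the set of functions of $A$ negative on the cell. Whenever $\#T'=k$, compute $J(S(T'))$ and an OLS fit of $S(T')$ from the original data, and keep the fit if its value is the smallest so far. Then return.
\item Run Program~\ref{prog:sub} for $\Delta$, $A$ and $s$.
\item For each returned $d$-simplex $K$, let $A_K$ consist of the functions of $A$ which cross $K$. Let $T_K$ be the union of $T$ and the set of functions of $A$ which are nonpositive on all of $K$. If
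\begin{equation}\label{eq:test}
    \#T_K\leq k\leq\#T_K+\#A_K,
\end{equation}
call $\mathrm{Scan}(K,A_K,T_K)$.
\end{enumerate}
\end{program}

\begin{theorem}\label{thm:alg}
Program~\ref{prog:main} always returns a solution of Problem~\ref{prob}. For fixed $p$ and $\eps>0$ one can choose $D$ so that it needs at most $Cb^Cn^{p+1/2+\eps}$ bit operations in expectation on a random access machine, and stores $O(n)$ numbers of $O(b+\log n)$ bits.
\end{theorem}

\begin{proof}
\emph{Correctness.} In every call, the functions outside $A$ have a constant nonzero sign on the interior of $\Delta$, and $T$ is the set of the negative ones. Suppose that the interior of $\Delta$ meets the open cell of Lemma~\ref{lem:pert}, as is the case for $\Delta_0$. If $\Delta$ is subdivided, the interior of some returned simplex meets this cell too. That simplex has an interior point of level $k$ in $\tilde A$, so it passes the test~\eqref{eq:test}. Consequently $T^*$ is examined in step~1 of some call. Every examined set $S(T')$ has at least $h$ elements, so by~\eqref{eq:discrete} the returned fit is an LTS estimate.

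\emph{Number of calls.} By Lemma~\ref{lem:sub}(1), a call at depth $i$ has $\#A\leq N/s^i\leq s^{D-i}$. The depth is therefore less than $D$. Consider a call which reaches step~2. If $K$ passes~\eqref{eq:test}, the level in $A$ of its interior points differs from $k-\#T$ by at most $\#A_K\leq\#A/s$. These levels form a band of size at most $3\,\#A/s$, fixed before the sample is drawn. By Lemma~\ref{lem:sub}(2) and Theorem~\ref{thm:main}, the expected number of direct subcalls, given all earlier random choices, is at most
\begin{equation*}
    \Gamma=C(b+\log n)^Cs^{p+1/2+\eps/3}.
\end{equation*}
So the expected number of calls at depth $i$ is at most $\Gamma^i$.

\emph{Work in one call.} We traverse the calls depth first. For each observation we keep the number of its two functions lying in the current set $T$. We also keep the sums of $x_ix_i^T$, $x_iy_i$ and $y_i^2$ over the observations for which this number is zero. Inserting a function into $T$ or removing it costs $O(1)$ arithmetic operations. The same holds for computing $J$ and an OLS fit from the sums, also when the normal equations are singular.

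Listing the cells in step~1, or building and triangulating the polytopes in Program~\ref{prog:sub}, involves $O(s\log s)$ hyperplanes in fixed dimension. Every pair of vertices and every simplex is then compared with all of $A$. Program~\ref{prog:sub} takes at most two rounds on average. Hence a call at depth $i$ needs an expected number of at most $Cs^{\kappa}s^{D-i}$ operations, where $\kappa$ depends on $p$ only.

\emph{Total cost.} Since $\Gamma\geq s$, the expected number of operations is at most
\begin{equation*}
    \sum_{i<D}C\,\Gamma^is^{\kappa+D-i}\leq CD\,s^\kappa\,\Gamma^D.
\end{equation*}
Choose $D\geq\max\{2,\kappa,3\kappa/\eps\}$. As $s\leq2N^{1/D}$, this is at most $C(b+\log n)^Cn^{p+1/2+2\eps/3}$.

A vertex of a new simplex solves $d$ linear equations taken from $\tilde A$ and from the facets of $\Delta$. So the bit length grows by a constant factor with each unit of depth, and it stays $O(b+\log n)$. An operation, a memory access or a random draw thus takes $(b+\log n)^{O(1)}$ bit operations in expectation. The powers of $\log n$ are absorbed by $n^{\eps/3}$. Each of the at most $D$ active calls stores $O(N+s^\kappa)=O(n)$ numbers.
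\end{proof}

\subsection{Assumptions -- where they are used}

Theorem~\ref{thm:alg} allows repeated or zero rows of $X$, subsets of deficient rank, tied residuals and exact fits. An intercept may or may not be present. Randomness affects only the running time.

The one restriction is the precision of the data. Decimal and floating-point data become integers after $X$ and $Y$ are multiplied by a common factor, which does not change the estimate. For a fixed number format, $b$ is a constant. In the counting argument the precision enters only through Lemma~\ref{lem:lower}, where it limits the number of types. For $b=n^{o(1)}$, Corollary~\ref{cor:m} gives $m\leq n^{p+1/2+o(1)}$. If $b$ is a large power of $n$, our bound says nothing new, and the estimate from~\cite{Sharp} is the one to use.

\section*{Conclusion}

For every fixed $p$ and for data with $n^{o(1)}$ bits, the LTS-OF has at most $n^{p+1/2+o(1)}$ pieces, and it can be minimized exactly in expected time $O(n^{p+1/2+\eps})$. In the exponent, this is half of the saving suggested by the heuristic count in~\cite{Klouda}, and it holds in the worst case.

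We have not closed the gap to the exponent $p$ of Example~\ref{ex}, and we do not know whether the factor depending on the spread can be removed. The constants, including the exponent of $b$, are large, and the algorithm has not been implemented.

\begin{thebibliography}{99}

\bibitem{ABMS} P.~K. Agarwal, M.~de Berg, J.~Matou\v{s}ek and O.~Schwarzkopf. Constructing levels in arrangements and higher order Voronoi diagrams. \emph{SIAM J. Comput.}, 27:654--667, 1998.

\bibitem{Agullo} J.~Agull\'o. New algorithms for computing the least trimmed squares regression estimator. \emph{Comput. Statist. Data Anal.}, 36:425--439, 2001.

\bibitem{ABFK} N.~Alon, I.~B\'ar\'any, Z.~F\"uredi and D.~J. Kleitman. Point selections and weak $\eps$-nets for convex hulls. \emph{Combin. Probab. Comput.}, 1:189--200, 1992.

\bibitem{BFL} I.~B\'ar\'any, Z.~F\"uredi and L.~Lov\'asz. On the number of halving planes. \emph{Combinatorica}, 10:175--183, 1990.

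\bibitem{Chan} T.~M. Chan. On levels in arrangements of curves, II: a simple inequality and its consequences. \emph{Discrete Comput. Geom.}, 34:11--24, 2005.

\bibitem{Clarkson} K.~L. Clarkson. A randomized algorithm for closest-point queries. \emph{SIAM J. Comput.}, 17:830--847, 1988.

\bibitem{Dey} T.~K. Dey. Improved bounds for planar $k$-sets and related problems. \emph{Discrete Comput. Geom.}, 19:373--382, 1998.

\bibitem{EVW} H.~Edelsbrunner, P.~Valtr and E.~Welzl. Cutting dense point sets in half. \emph{Discrete Comput. Geom.}, 17:243--255, 1997.

\bibitem{EC} I.~Z. Emiris and J.~F. Canny. A general approach to removing degeneracies. \emph{SIAM J. Comput.}, 24:650--664, 1995.

\bibitem{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Hawkins} D.~M. Hawkins. The feasible solution algorithm for least trimmed squares regression. \emph{Comput. Statist. Data Anal.}, 17:185--196, 1994.

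\bibitem{Hossjer} O.~H\"ossjer. Exact computation of the least trimmed squares estimate in simple linear regression. \emph{Comput. Statist. Data Anal.}, 19:265--282, 1995.

\bibitem{Klouda} K.~Klouda. BSA -- exact algorithm computing LTS estimate. arXiv:1001.1297, 2010.

\bibitem{Lovasz} L.~Lov\'asz. On the number of halving lines. \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.}, 14:107--108, 1971.

\bibitem{Matousek} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{MGM} X.~Meng, A.~G\'omez and R.~Mazumder. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

\bibitem{Mount} D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman and A.~Y. Wu. On the least trimmed squares estimator. \emph{Algorithmica}, 69:148--183, 2014.

\bibitem{Mulmuley} K.~Mulmuley. Dehn--Sommerville relations, upper bound theorem, and levels in arrangements. In \emph{Proc. 9th Symposium on Computational Geometry}, pages 240--246, 1993.

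\bibitem{OpenAI} OpenAI. A power saving for planar halving lines. Preprint, github.com/openai/math, 2026.

\bibitem{Rousseeuw} P.~J. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.}, 79:871--880, 1984.

\bibitem{RvD} P.~J. Rousseeuw and K.~Van Driessen. Computing LTS regression for large data sets. \emph{Data Min. Knowl. Discov.}, 12:29--45, 2006.

\bibitem{Rubin} N.~Rubin. Improved bounds for point selections and halving hyperplanes in higher dimensions. arXiv:2403.00412, 2024.

\bibitem{SST} M.~Sharir, S.~Smorodinsky and G.~Tardos. An improved bound for $k$-sets in three dimensions. \emph{Discrete Comput. Geom.}, 26:195--204, 2001.

\bibitem{Welzl} E.~Welzl. Entering and leaving $j$-facets. \emph{Discrete Comput. Geom.}, 25:351--364, 2001.

\bibitem{Sharp} The sharp exponent in the second selection lemma. arXiv:2612.38618.

\bibitem{Three} An $O(nk^{3/2-\eps})$ bound for $k$-sets in three dimensions. arXiv:2612.48367.

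\end{thebibliography}

\end{document}
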